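# A Short Stability Proof for the Linearized Covariance Intersection-based Invariant Kalman Filter with Nondegenerate Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability theorem of Li, Li, Huang, Yang and Wu for their distributed invariant Kalman filter with covariance intersection. The setting is that of the original analysis: a linearized error model, consistent initialization, a spanning tree rooted at the environmental features, and fusion weights bounded away from zero. The proof consists of two trace inequalities and an induction along the tree, with no auxiliary system and no Riccati theory. The bound on the weights is used in the original proof but is missing from the original statement. We show that it can be dropped for trace-minimizing weights. It cannot be dropped for inverse-trace weights, under which the mean squared error of a three-agent chain can diverge.

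## I. INTRODUCTION

Cooperative pose estimation lets agents that see no landmarks localize themselves through their neighbors. The exchanged estimates have unknown correlations, and covariance intersection (CI) [2] fuses them consistently at the price of discounting each source. A stability proof must show that enough information survives this discount.

For networks that estimate one common state, Battistelli and Chisci [3] prove mean-square boundedness by bounding the information matrices from below. He *et al.* [4] allow adaptive weights. Hu *et al.* [5] treat time-varying graphs by unrolling the recursion into an observability Gramian, with weights bounded away from zero. For cooperative localization, Chang *et al.* [6] dominate the covariance by an auxiliary recursion.

Li *et al.* [1] introduce the Distributed Invariant CI Kalman Filter (DInCIKF), in which each agent has its own state and receives only pose information. Their main result [1, Theorem 2] asserts that the mean squared errors stay bounded. The proof builds an auxiliary Riccati recursion for each agent and compares it with the filter through a chain of matrix estimates. It then checks observability of a different matrix pair at each depth of a spanning tree and invokes the convergence theorem for Riccati equations. We know of no other proof of this result.

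We focus on two facts. The pose uncertainty of an agent is controlled by the uncertainty of its parent in the tree, and two consecutive poses determine the velocity. Bounding a covariance through a finite window of observations is a classical idea of Deyst and Price [7], and the tree induction comes from [1]. Here we finish the bound for each agent before passing to its children. A child then needs only a number from its parent, and all the auxiliary constructions disappear.

Our contributions concern the linearized model of [1], under its spanning tree and initialization assumptions. Primarily, we prove stability from first principles for all weights that are bounded away from zero, as the proof in [1] also requires. Additionally, we determine whether this requirement is needed for the two weight rules described in [1]. For trace-minimizing weights it is not. For the inverse-trace weights adopted in the algorithm of [1], it cannot be omitted, so the printed statement of [1, Theorem 2] needs this correction.

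Sections II–IV fix the notation, the model and the filter. Section V proves consistency and stability, Section VI gives the counterexample, and Section VII concludes. The Appendix treats trace-minimizing weights.

## II. PRELIMINARIES

Inequalities between symmetric matrices are in the positive semidefinite order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### A. Covariance Intersection

A matrix $P$ is *consistent* for an error $\xi$ if $\mathbf E[\xi\xi^\top]\le P$. Suppose that source $l$ estimates $L_lx$ with reported covariance $S_l$. CI assigns to the fused estimate of $x$ the covariance

$$
P_{\rm CI}^{-1}=\sum_l\alpha_lL_l^\top S_l^{-1}L_l,\qquad \alpha_l\ge0,\quad\sum_l\alpha_l=1. \tag{1}
$$

The *trace-minimizing weights* minimize $\operatorname{tr}P_{\rm CI}$. The *inverse-trace weights* of Niehsen [8] are

$$
\alpha_l=\frac{1/\operatorname{tr}S_l}{\sum_m1/\operatorname{tr}S_m}. \tag{2}
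$$

### B. A Standard Matrix Inequality

**Lemma 1.** *Let $P,S>0$ and $\alpha\ge0$. Then $\alpha L^\top S^{-1}L\le P^{-1}$ if and only if $\alpha LPL^\top\le S$.*

*Proof.* With $B=\sqrt\alpha\,S^{-1/2}LP^{1/2}$, the two conditions read $B^\top B\le I$ and $BB^\top\le I$. Both mean $\|B\|\le1$. ∎

## III. PROBLEM FORMULATION

*1) System Kinematics:* Agent $i$ belongs to a finite set $\mathcal V$ and has a state in $SE_2(3)$. Its logarithmic right invariant error $\xi_i\in\mathbb R^9$ has orientation, position and velocity blocks. The error transition matrix and the pose selector are

$$
A=\begin{bmatrix}I_3&0&0\\ \tfrac12\Delta t^2g^\wedge&I_3&\Delta tI_3\\ \Delta t\,g^\wedge&0&I_3\end{bmatrix},\qquad J=\begin{bmatrix}I_6&0_{6\times3}\end{bmatrix}, \tag{3}
$$

where $\Delta t>0$ and $g^\wedge$ is the skew-symmetric matrix of gravity. The process noise $w_i(k)$ has zero mean and covariance $Q_i>0$.

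*2) Measurement Model:* Relative and environmental pose measurements have zero-mean noises $n_{ij}(k)$ and $n_{if}(k)$, with covariances $R_{ij}>0$ and $R_{if}>0$. Each noise sample is uncorrelated with the estimation errors formed before it enters the filter. The environmental Jacobian is $H_{if}=J_{if}J$. As in the stability analysis of [1], we neglect linearization remainders and treat $J_{if}$ as a fixed invertible matrix.

*3) Communication Network:* Agent $i$ receives information from a fixed set $\mathcal N_i\subset\mathcal V\setminus\{i\}$. An extra node $f$ stands for the features. Put $\bar{\mathcal N}_i=\mathcal N_i\cup\{f\}$ if agent $i$ observes features, and $\bar{\mathcal N}_i=\mathcal N_i$ otherwise. The augmented graph $\bar{\mathcal G}$ has an edge $j\to i$ for each $j\in\bar{\mathcal N}_i$.

**Assumption 1.** Some directed tree rooted at $f$ spans $\bar{\mathcal G}$.

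This is Assumption 2 of [1]. The problem is to bound the mean squared error of every agent uniformly in time.

## IV. THE DISTRIBUTED INVARIANT KALMAN FILTER

A bar, a breve and a hat mark quantities after prediction, CI and the Kalman filter (KF) update, respectively. The three steps run for $k\ge1$, and we omit $k$ where possible.

### A. Error Propagation

$$
\bar\xi_i(k)=A\hat\xi_i(k-1)+w_i(k),\qquad \bar P_i(k)=A\hat P_i(k-1)A^\top+Q_i. \tag{4}
$$

### B. CI Update

Neighbor $j$ supplies an estimate of the pose of agent $i$. Its error and reported covariance are

$$
e_{ij}=J\bar\xi_j-n_{ij},\qquad \tilde R_{ij}=R_{ij}+J\bar P_jJ^\top. \tag{5}
$$

Agent $i$ uses deterministic weights $\alpha_{il}(k)\ge0$, $l\in\mathcal N_i\cup\{i\}$, which sum to one and satisfy $\alpha_{ii}(k)>0$. The update is

$$
\begin{aligned}
\breve P_i^{-1}&=\alpha_{ii}\bar P_i^{-1}+\sum_{j\in\mathcal N_i}\alpha_{ij}J^\top\tilde R_{ij}^{-1}J,\\
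\breve\xi_i&=\bar\xi_i-\breve P_i\sum_{j\in\mathcal N_i}\alpha_{ij}J^\top\tilde R_{ij}^{-1}(J\bar\xi_i-e_{ij}).
\end{aligned} \tag{6}
$$

The innovation here has the sign that CI requires; it is printed with the opposite sign in [1, (17b)]. The rules of Section II-A are applied to the sources $\bar P_i$ and $\tilde R_{ij}$, $j\in\mathcal N_i$.

### C. KF Update

An agent that observes features performs

$$
\hat P_i^{-1}=\breve P_i^{-1}+H_{if}^\top R_{if}^{-1}H_{if},\qquad
\hat\xi_i=\breve\xi_i-\hat P_iH_{if}^\top R_{if}^{-1}(H_{if}\breve\xi_i-n_{if}). \tag{7}
$$

Any other agent has $\hat P_i=\breve P_i$ and $\hat\xi_i=\breve\xi_i$.

To treat $f$ as one more source, set $\alpha_{if}=1$, $e_{if}=J_{if}^{-1}n_{if}$ and $\tilde R_{if}=J_{if}^{-1}R_{if}J_{if}^{-\top}$. Then (6) and (7) combine into

$$
\hat P_i^{-1}=\alpha_{ii}\bar P_i^{-1}+\sum_{j\in\bar{\mathcal N}_i}\alpha_{ij}J^\top\tilde R_{ij}^{-1}J, \tag{8}
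$$

$$
\hat P_i^{-1}\hat\xi_i=\alpha_{ii}\bar P_i^{-1}\bar\xi_i+\sum_{j\in\bar{\mathcal N}_i}\alpha_{ij}J^\top\tilde R_{ij}^{-1}e_{ij}. \tag{9}
$$

## V. THEORETICAL ANALYSIS

### A. Consistency Analysis

**Assumption 2.** $\mathbf E[\hat\xi_i(0)\hat\xi_i(0)^\top]\le\hat P_i(0)$ for every $i$.

This is Assumption 3 of [1]. The next result is [1, Theorem 1]. We include the standard CI argument to keep the paper self-contained.

**Theorem 1 (Consistency).** *Under Assumption 2, $\mathbf E[\hat\xi_i(k)\hat\xi_i(k)^\top]\le\hat P_i(k)$ for all $i$ and $k\ge 0$.*

*Proof.* Suppose that the claim holds for all agents at time $k-1$. By (4) and (5), $\bar P_i$ is consistent for $\bar\xi_i$ and $\tilde R_{ij}$ is consistent for $e_{ij}$. Put $z_i=\bar P_i^{-1}\bar\xi_i$ and $z_j=J^\top\tilde R_{ij}^{-1}e_{ij}$. Then $y=\breve P_i^{-1}\breve\xi_i$ is the convex combination $\sum_{l\in\mathcal N_i\cup\{i\}}\alpha_{il}z_l$. Convexity of the square gives

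$$
\mathbf E[yy^\top]\le\sum_{l\in\mathcal N_i\cup\{i\}}\alpha_{il}\mathbf E[z_lz_l^\top]\le\breve P_i^{-1}.
$$

The term $z_f$, if present, is uncorrelated with $y$ and has second moment $J^\top\tilde R_{if}^{-1}J$. So the right side of (9) has second moment at most $\hat P_i^{-1}$. Multiply by $\hat P_i$ on both sides. ∎

### B. Stability Analysis

Call the weights *nondegenerate* if, for some spanning tree as in Assumption 1,

$$
\inf_k\alpha_{ii}(k)>0\quad\text{and}\quad\inf_k\alpha_{ij}(k)>0\qquad\text{for each agent $i$ and its parent $j$}. \tag{10}
$$

The proof in [1] uses this condition. It sets $\alpha_i=\min_k\alpha_{i,k}$, divides by $\sqrt{\alpha_i}$, and uses $\alpha_j$ as a positive lower bound on the weight of the parent.

**Theorem 2 (Stability).** *Under Assumptions 1 and 2 and with nondegenerate weights, every agent satisfies*

$$
\sup_k\mathbf E\|\hat\xi_i(k)\|^2\le\sup_k\operatorname{tr}\hat P_i(k)<\infty .
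$$

*In particular, $\mathbf E[\hat\xi_i(k)\hat\xi_i(k)^\top]$ is bounded in $k$.*

*Proof.* By Theorem 1 it suffices to bound $t_i(k)=\operatorname{tr}\hat P_i(k)$. Let $s_i(k)=\operatorname{tr}(J\hat P_i(k)J^\top)$ be its pose part. Keeping a single term in (8) and applying Lemma 1 gives

$$
\alpha_{ii}\hat P_i\le\bar P_i,\qquad \alpha_{ij}s_i\le\operatorname{tr}\tilde R_{ij}\quad(j\in\bar{\mathcal N}_i). \tag{11}
$$

The matrix $G=JA^{-1}$ maps $x=(x_1,x_2,x_3)$ to $(x_1,\;x_2-\Delta t\,x_3+\tfrac12\Delta t^2g^\wedge x_1)$. Thus $Jx=Gx=0$ forces $x=0$, and $I\le\kappa(J^\top J+G^\top G)$ for some $\kappa>0$. Take the trace of this inequality against $\hat P_i(k)$, and use $\hat P_i\le\bar P_i/\alpha_{ii}$, (4) and $GA=J$:

$$
t_i(k)\le\kappa\left(s_i(k)+\frac{s_i(k-1)+\operatorname{tr}(GQ_iG^\top)}{\alpha_{ii}(k)}\right). \tag{12}
$$

Now induct along the tree, and let $j$ be the parent of $i$. The sequence $\tilde R_{ij}(k)$ is bounded: it is constant if $j=f$, and otherwise this follows from (4), (5) and the boundedness of $t_j$. Given (10), inequality (11) then bounds $s_i$, and (12) bounds $t_i$. ∎

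**Remark 1.** The same induction shows that, for an agent at depth $d$, the bound for $k\ge2d$ depends only on the model and the infima in (10), and not on the initial covariances. Hu *et al.* [5] obtain a property of this kind in the common-state setting.

### C. Choice of Weights

Constant positive weights are nondegenerate. So is any rule mixed in a fixed positive proportion with uniform weights. For the two rules of Section II-A we have the following.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) With trace-minimizing weights, the conclusion of Theorem 2 holds without any further condition.*

*(b) With inverse-trace weights, the conclusion of Theorem 2 holds for all agents if and only if $\inf_k\alpha_{ii}(k)>0$ for every $i$.*

*Proof.* Part (a) is proved in the Appendix. For (b), rule (2) gives

$$
\alpha_{ij}\ge\alpha_{ii}\frac{\operatorname{tr}Q_i}{\operatorname{tr}\tilde R_{ij}}\quad(j\in\mathcal N_i),\qquad
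\frac1{\alpha_{ii}}\le1+\sum_{j\in\mathcal N_i}\frac{\operatorname{tr}\bar P_i}{\operatorname{tr}R_{ij}} .
$$

Suppose that the self-weights $\alpha_{ii}$ are bounded away from zero. By the first inequality, so is $\alpha_{ij}$ as soon as $\tilde R_{ij}$ is bounded, and the induction in Theorem 2 applies unchanged. Conversely, if $\hat P_i$ is bounded, then so is $\bar P_i$, and the second inequality keeps $\alpha_{ii}$ away from zero. ∎

## VI. A COUNTEREXAMPLE WITH DEGENERATE WEIGHTS

Partial-state CI inflates the covariance of the unobserved components; see Tu *et al.* [9]. Under rule (2), this inflation lowers the self-weight, which causes further inflation. We show that the actual error of a downstream agent can then diverge.

**Proposition 1.** *For every $\Delta t>0$ and $g$, there is a three-agent instance of the model satisfying Assumptions 1 and 2 in which inverse-trace weights give $\mathbf E\|\hat\xi_3(k)\|^2\ge k/4$ for all $k\ge1$.*

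*Proof.* Take the chain $f\to1\to2\to3$ with $Q_2=qI$. Let $Q_1$, $Q_3$, $R_{1f}$, $R_{21}$, $R_{32}$, $J_{1f}$ and all $\hat P_i(0)$ be identity matrices. Let the initial errors and the noise samples be mutually independent zero-mean Gaussian vectors with these covariances.

*Agent 1 is stable.* It has $\alpha_{11}=1$. Theorem 2, applied to this agent alone, gives a number $r\ge\Delta t^2$, independent of $q$, with $\operatorname{tr}\tilde R_{21}(k)\le r$ for all $k$. Put $\rho=9(\|A\|^2+1)$ and $\lambda=q\Delta t^2/r$. Choose $q$ so large that $\lambda\ge5\rho^2$.

*Agent 2 reports an exponentially growing covariance.* Let $\sigma_k=\operatorname{tr}(J\bar P_2(k)J^\top)$. By (2), $1/\alpha_{22}(k)\ge\sigma_k/r$. For a unit vector $v\in\ker J$, (8) gives $v^\top\hat P_2^{-1}v\le\alpha_{22}/q$. Lemma 1 turns this into $\hat P_2\ge(q/\alpha_{22})vv^\top$. Since $\|JAv\|=\Delta t$,

$$
\sigma_{k+1}\ge\frac{q\Delta t^2}{\alpha_{22}(k)}\ge\lambda\sigma_k .
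$$

As $\sigma_1\ge q\ge\lambda$, we obtain $\operatorname{tr}\tilde R_{32}(k)\ge\sigma_k\ge\lambda^k$.

*Agent 3 stops listening.* We claim that $\operatorname{tr}\bar P_3(k)\le\rho^k$, which is true for $k=1$. If it holds at time $k$, then (2) gives $\alpha_{32}(k)\le(\rho/\lambda)^k\le1/2$. Hence $\hat P_3(k)\le2\bar P_3(k)$ by (11), and

$$
\operatorname{tr}\bar P_3(k+1)\le2\|A\|^2\rho^k+9\le\rho^{k+1}.
$$

This proves the claim. Since $\tilde R_{32}\ge I$, the gain $K_k=\alpha_{32}\hat P_3J^\top\tilde R_{32}^{-1}$ satisfies $\|K_k\|\le2(\rho^2/\lambda)^k\le2\cdot5^{-k}$. Therefore $\sum_{k\ge1}\|K_k\|\le1/2$.

*The error of agent 3 accumulates.* By (4) and (6),

$$
\hat\xi_3(k)=(I-K_kJ)\big(A\hat\xi_3(k-1)+w_3(k)\big)+K_ke_{32}(k).
$$

The sequence $e_{32}$ is independent of $w_3$. So $\hat\xi_3(k)$ equals $\sum_{l=1}^k\Phi_{kl}w_3(l)$ plus a vector independent of $w_3$, where

$$
\Phi_{kl}=(I-K_kJ)A\cdots(I-K_{l+1}J)A\,(I-K_lJ).
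$$

We have $\det A=1$, and all singular values of $I-K_mJ$ are at least $1-\|K_m\|$. Thus

$$
\|\Phi_{kl}\|_F\ge|\det\Phi_{kl}|^{1/9}\ge\prod_{m=l}^k(1-\|K_m\|)\ge\tfrac12 .
$$

It follows that $\mathbf E\|\hat\xi_3(k)\|^2\ge\sum_{l=1}^k\|\Phi_{kl}\|_F^2\ge k/4$. ∎

The proof is unchanged if (2) scores an agent's own prior by the trace of its pose block.

## VII. CONCLUSION AND FUTURE WORK

In the linearized model, stability of the DInCIKF with nondegenerate weights follows from consistency and the elementary bounds (11) and (12). Trace-minimizing weights need no extra hypothesis, whereas inverse-trace weights need a safeguard. Neither [1] nor this paper controls the linearization remainders or the dependence of the Jacobians on the data. Doing so is a natural next step.

## VIII. APPENDIX: PROOF OF THEOREM 3(a)

This appendix is not needed for Theorem 2. Below, $C$ denotes constants independent of $k$, and $v$ is a unit vector in $\ker J$.

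Fix $i$ and $k$. Write $P=\breve P_i$, $M_i=\bar P_i^{-1}$ and $M_j=J^\top\tilde R_{ij}^{-1}J$. By (6), $P^{-1}v=\alpha_{ii}M_iv$. Hence $\operatorname{tr}P\to\infty$ as $\alpha_{ii}\to0$, and the minimum is attained with $\alpha_{ii}>0$.

Shifting the minimizing weights toward source $l$ replaces $P^{-1}$ by $(1-\varepsilon)P^{-1}+\varepsilon M_l$. The derivative of the objective at $\varepsilon=0$ is nonnegative, which means

$$
\operatorname{tr}(PM_lP)\le\operatorname{tr}P,\qquad l\in\mathcal N_i\cup\{i\}. \tag{13}
$$

By induction on the distance from $f$ to $i$, we prove that

$$
t_i(k)\le C\sqrt{1+t_i(k-1)}\qquad(k\ge2). \tag{14}
$$

This bounds $t_i$, because the right side is at most $\tfrac12(C^2+1+t_i(k-1))$. Theorem 1 then gives the conclusion.

*Agents that observe features.* By (11) with $j=f$, the sequence $s_i$ is bounded. So (12) gives $t_i(k)\le C/\alpha_{ii}(k)$. Choose $q>0$ with $Q_i\ge qI$, so that $qM_i^2\le M_i$. Since $PM_iv=v/\alpha_{ii}$,

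$$
\frac q{\alpha_{ii}^2}\le q\|PM_i\|_F^2\le\operatorname{tr}(PM_iP)\le\operatorname{tr}P\le\operatorname{tr}\bar P_i(k)\le C\big(1+t_i(k-1)\big).
$$

The third inequality is (13), and the fourth compares the minimizer with the choice $\alpha_{ii}=1$. This proves (14).

*Other agents.* Here $P=\hat P_i(k)$. By the induction hypothesis, some neighbor $j$ has $\tilde R_{ij}(k)\le cI$ for all $k$. Then (13) with $l=j$ gives $\|JP\|_F^2\le c\,t_i(k)$. By the Cauchy–Schwarz inequality,

$$
s_i(k)\le\|J\|_F\|JP\|_F\le\sqrt{6c\,t_i(k)}\qquad(k\ge1).
$$

Inequalities (11) and (12) hold for every admissible choice of weights at step $k$. They show that the choice $\alpha_{ii}=\alpha_{ij}=1/2$ at that step would give a trace of at most $C(1+s_i(k-1))$. The minimizer does no worse, so $t_i(k)\le C(1+s_i(k-1))$. Inserting the bound on $s_i(k-1)$ proves (14). ∎
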